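# Economic lot sizing with constant batch size, time-varying batch limits and concave costs is solvable in polynomial time

Claude

*Autonomous unpublished manuscript*

**Keywords:** Algorithm; Economic lot-sizing; Time-varying capacity; Dynamic programming; Concave inventory costs

**Abstract.** Ou (2017) solved the $T$-period lot-sizing problem with constant capacity $C$, concave holding and backlogging costs, and piecewise linear concave ordering costs with $m$ segments on average in $O(mT^3)$ time. We extend this result to time-varying capacities $N_tC$, where the integers $N_t$ are arbitrary and each batch of size at most $C$ has a concave cost. With $N=\sum_t N_t$, the extended problem can be solved with $O(T^7+T^5\log N)$ arithmetic operations and cost evaluations, or $O(T^6+T^4\log N)$ without backlogging. For linear ordering costs with integer demands and capacities, the bounds are $O(T^4\log N)$ and $O(T^3\log N)$. The latter two are optimal up to the logarithmic factor for deterministic algorithms that access inventory costs by evaluation.

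## 1. Introduction

In the economic lot-sizing problem with constant capacity (ELS-CC), demands over $T$ periods are met by orders of size at most $C$, under concave ordering, holding and backlogging costs. Florian and Klein [3] solved it in $O(T^4)$ time. Cubic algorithms were found by van Hoesel and Wagelmans [12] for linear holding costs without backlogging, and by Ou [8] for fixed-plus-linear ordering costs. Ou [9] then obtained $O(mT^3)$ for piecewise linear concave ordering costs with $m$ segments on average. Recently, Papadopoulos [10] solved ELS-CC with general concave costs in $O(T^3\alpha(T))$ deterministic time or $O(T^3)$ expected time, where $\alpha$ is the inverse Ackermann function.

With arbitrary capacities and a setup cost per period, the problem is NP-hard [4]. It remains polynomial for a fixed number of distinct capacities [1], and more generally for capacities of bounded additive dimension [7]. These algorithms enumerate the cumulative order quantities that can occur at extreme points. For capacities such as $1,2,4,\ldots$, the grid of such quantities has exponential size [7, Example 1].

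Another way to let capacity vary is to allow up to $N_t$ batches of size $C$ in period $t$ and to charge each batch separately. This describes, for instance, a fleet of identical trucks whose availability changes over time. Van Vyve [13] solved this model in $O(T^3)$ time for fixed-plus-linear batch costs and *linear* holding and backlogging costs. Li, Hsu and Xiao [6] treated concave costs when the number of batches is *unlimited*.

We show that the model is polynomially solvable with arbitrary limits $N_t$, concave batch costs, and concave holding and backlogging costs. It contains the models of [3,8,9,12] and the model of [13] just described. To our knowledge, no polynomial algorithm was known even for the subcase of linear ordering costs, arbitrary integer capacities and demands, and concave inventory costs. For that subcase we also prove nearly matching lower bounds for deterministic algorithms that evaluate the inventory costs. Finally, we show that adding linear-cost periods whose capacities are not multiples of $C$ makes the problem with backlogging NP-hard.

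Our improvement over [9] and over the ELS-CC result of [10] is in the class of problems solved. When every $N_t=1$, Theorem 1 gives their deterministic bounds by a standard method, and we claim no further speedup in that case.

We use the regeneration property of [3] and, as in [8,9], join forward and backward cost functions at the period containing a partial batch. Our cost functions have exponentially many arguments, so they cannot be tabulated. Describing such functions piece by piece goes back at least to Chen, Hearn and Lee [2], whose method is exponential in the worst case. The new ingredient is a polynomial bound on the number of local minima that our functions can have after *any* concave function is added to them.

## 2. Model

Period $t=1,\ldots,T$ has a demand $d_t\ge0$ and a nonnegative integer batch limit $N_t$. A batch of size $w\in[0,C]$ costs $P_t(w)$, where $P_t$ is concave on $[0,C]$ and $P_t(0)=0$. In particular, each batch may carry a fixed charge. Put $c_t=P_t(C)$. An order $X=kC+w$, with $k$ an integer and $0\le w<C$, costs
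$$Q_t(X)=kc_t+P_t(w).$$
The inventory cost $H_t$ is real-valued, concave on each of $(-\infty,0]$ and $[0,\infty)$, and satisfies $H_t(0)=0$. With orders $X_t$ and inventory levels $I_t$, the problem is
$$
\begin{aligned}
\mathbf P:\quad &\text{minimize} && \sum_{t=1}^T\big[Q_t(X_t)+H_t(I_t)\big]\\
&\text{subject to} && I_t=I_{t-1}+X_t-d_t \quad (t=1,\ldots,T)\\
&&& 0\le X_t\le N_tC \quad (t=1,\ldots,T)\\
&&& I_0=I_T=0.
\end{aligned}
$$
ELS-CC is the case $N_1=\cdots=N_T=1$. We write $\mathbf P^+$ for the variant without backlogging, in which $H_t(I)=+\infty$ for $I<0$.

Let $D_t=d_1+\cdots+d_t$, with $D_0=0$, and let $N=\sum_tN_t$. We assume that $N\ge2$ and that the instance is feasible, so $D_T\le NC$. An arithmetic operation, a comparison, a rounding, or an evaluation of $P_t$ or $H_t$ takes unit time.

The model also covers several suppliers in one period, each with its own limit and batch cost. Represent them by consecutive periods, of which only the last has a demand and an inventory cost. Then $T$ counts supplier–period pairs.

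For illustration, example $\mathbf E$ has $T=3$, $C=10$, demands $(0,0,55)$ and limits $(6,2,1)$. A nonempty batch costs $1$, $4$ and $9$ in the three periods. The inventory costs are $H_1(I)=\min\{|I|/2,15\}$ and $H_2=H_3=0$.

## 3. Notation and properties

Period $t$ is a *regeneration period* if $I_t=0$, and is *fractional* if $X_t$ is not a multiple of $C$. The first lemma is the classical argument of [3].

**Lemma 1.** *Problems $\mathbf P$ and $\mathbf P^+$ have an optimal solution in which, for any consecutive regeneration periods $i<j$, at most one of the periods $i+1,\ldots,j$ is fractional.*

**Proof.** Cover the feasible set by finitely many polytopes, each obtained by confining every $X_t$ to an interval $[kC,(k+1)C]$ and every $I_t$ to one side of zero. The objective is concave on each polytope, so a vertex of one of them is optimal. Suppose that $t<u$ are fractional and that $I_t,\ldots,I_{u-1}$ are nonzero. Then a small amount can be moved between $X_t$ and $X_u$ in either direction within the polytope. This is impossible at a vertex. □

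We next study plans that use only whole batches. A *chain* is a sequence of functions $f_0,f_1,\ldots,f_L:\mathbb Z\to\mathbb R\cup\{+\infty\}$ with $L\le T$. The function $f_0$ is zero at $0$ and infinite elsewhere. *Stage* $t$ of the chain is
$$
e_t(y)=\min_{x=0,\ldots,n_t}\{f_{t-1}(y-x)+\gamma_tx\},\qquad f_t(y)=e_t(y)+h_t(y).\tag{1}
$$
Here $\gamma_t$ is real, and the $n_t$ are nonnegative integers with sum at most $N$. Each $h_t$ is either zero or of the form $H_u(a\pm yC)$ for a period $u$ and a real number $a$. The *domain* of a function is the set on which it is finite. The domains of $e_t$ and $f_t$ are intervals of integers in $[0,N]$, possibly empty.

Each $h_t$ has an *exceptional set* $Z_t$ of at most two consecutive integers:

- If $h_t$ is zero, then $Z_t$ is empty.
- Otherwise, in $\mathbf P$, we take $Z_t=\{y:|a\pm yC|<C\}$.
- Otherwise, in $\mathbf P^+$, the function $h_t$ is finite and concave on a half-line of integers, and $Z_t$ consists of its endpoint.

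At every $y\notin Z_t$ in the domain of $h_t$, we have $h_t(y-1)+h_t(y+1)\le2h_t(y)$.

A point $y$ in the domain of $f$ is a *kink* if
$$f(y-1)+f(y+1)>2f(y),$$
and a *dip* if
$$f(y-1)>f(y)\quad\text{and}\quad f(y+1)\ge f(y).$$
Every dip is a kink, and a kink of a sum is a kink of at least one summand. For $J\subseteq\mathbb Z$, define
$$
\omega(f,J)=\max_{\psi}\ \big|\{y\in J: y\text{ is a dip of }f+\psi\}\big|,
$$
where $\psi$ ranges over all concave functions $\mathbb Z\to\mathbb R$.

When discussing a single stage, we write $f,e,n,\gamma$ for $f_{t-1},e_t,n_t,\gamma_t$, and put $\varphi(z)=f(z)-\gamma z$. Then
$$e(y)-\gamma y=\min_{y-n\le z\le y}\varphi(z).\tag{2}$$
We call $[y-n,y]$ the *window* of $y$. For $y$ in the domain of $e$, let $z(y)$ be the smallest minimizer in (2).

**Lemma 2.** *The map $z$ is nondecreasing. For every interval $J$, the set $J'=\{y:z(y)\in J\}$ is an interval, and $\omega(e,J')\le\omega(f,J)+2$.*

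**Proof.** If $z(y+1)<z(y)$, both points lie in both windows. The choice of $z(y)$ then gives $\varphi(z(y))<\varphi(z(y+1))$, contradicting the choice of $z(y+1)$. Hence $z$ is nondecreasing and $J'$ is an interval.

The inequality is trivial for $n=0$, so let $n\ge1$. Adding a linear function does not change $\omega$, so by (2) we may assume $\gamma=0$. Fix a concave $\psi$. Its increments $\delta(u)=\psi(u)-\psi(u-1)$ are nonincreasing. Let $y\in J'$ be a dip of $e+\psi$.

- If $z(y)<y$, then $z(y)$ lies in the window of $y-1$. Thus $e(y-1)\le e(y)$, which forces $\delta(y)<0$.
- If $z(y)>y-n$, then $z(y)$ lies in the window of $y+1$. Thus $e(y+1)\le e(y)$, which forces $\delta(y+1)\ge0$.

The two conclusions cannot both hold. So each such dip is either *empty*, with $z(y)=y$ and $\delta(y+1)\ge0$, or *full*, with $z(y)=y-n$ and $\delta(y)<0$. Since $\delta$ is nonincreasing, all empty dips lie to the left of all full dips.

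Let $v$ be the largest empty dip, with $v=-\infty$ if there is none. By monotonicity of $z$, every full dip $y$ has $z(y)\ge v$. Let $\psi'$ be a function with increments
$$
\delta'(u)=\begin{cases}\delta(u),&u\le v,\\ \delta(u+n),&u>v.\end{cases}
$$
These increments are nonincreasing, so $\psi'$ is concave.

Consider an empty dip $y<v$. We have $f\ge e$, with equality at $y$, so $y$ is a dip of $f+\psi$. As $\delta'$ and $\delta$ agree at $y$ and $y+1$, it is also a dip of $f+\psi'$.

Consider a full dip $y$ with $z(y)>v$. We have $f(u)\ge e(u+n)$ for all $u$, with equality at $u=z(y)$. So $z(y)$ is a dip of $f+\psi(\cdot+n)$, and therefore of $f+\psi'$.

Thus $z$ maps all dips of $e+\psi$ in $J'$, except possibly $v$ and $v+n$, to distinct dips of $f+\psi'$ in $J$. □

**Lemma 3.** *In every chain, $\omega(f_t,\mathbb Z)\le(2t+1)^2$ for $\mathbf P$, and $\omega(f_t,\mathbb Z)\le3t+1$ for $\mathbf P^+$.*

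**Proof.** For $\mathbf P$, we show that the domain of $f_t$ can be partitioned into at most $2t+1$ intervals $J$, each with $\omega(f_t,J)\le2t+1$. This holds for $t=0$.

Given such a partition for $f_{t-1}$, Lemma 2 partitions the domain of $e_t$ into at most $2t-1$ intervals $J$ with $\omega(e_t,J)\le2t+1$. Cut this partition just before and just after $Z_t$, adding at most two intervals. An interval inside $Z_t$ has at most two points and so meets the bound. Any other interval $J$ is disjoint from $Z_t$. On $J$ and its two neighbouring points, $h_t$ therefore agrees with a concave function on $\mathbb Z$. That function can be absorbed into $\psi$, so $\omega(f_t,J)\le\omega(e_t,J)$. This completes the induction, and summing over the intervals gives the bound.

For $\mathbf P^+$, extend the finite part of $h_t$ to a concave function $\hat h:\mathbb Z\to\mathbb R$. Every dip of $f_t+\psi$ outside $Z_t$ is a dip of $e_t+\hat h+\psi$. Since $|Z_t|\le1$, Lemma 2 gives $\omega(f_t,\mathbb Z)\le\omega(f_{t-1},\mathbb Z)+3$. □

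From now on, let
$$A=(2T+1)^2\ \text{ for }\mathbf P,\qquad A=3T+1\ \text{ for }\mathbf P^+.$$
By Lemma 3, the function $\varphi$ has at most $A$ dips in every stage.

Suppose $n\ge1$. Divide the domain of $e$ into at most $2A+1$ *segments* by starting a new segment at $b$ and at $b+n+1$ for every dip $b$ of $\varphi$. All windows of one segment contain the same dips. If $y-n<z(y)<y$, then $z(y)$ is a dip of $\varphi$. Hence each $y$ has exactly one of the following types:

1. $z(y)=y-n$, and this point is not a dip of $\varphi$;
2. $z(y)$ is a dip of $\varphi$;
3. $z(y)=y$, and this point is not a dip of $\varphi$.

**Lemma 4.** *Within a segment, the type is nondecreasing in $y$, and $z$ is constant on the points of type 2.*

**Proof.** Let $y$ and $y+1$ belong to one segment. Then $y+1$ is not a dip of $\varphi$.

If $y$ has type 3, then $\varphi(y-1)>\varphi(y)$. Since $y$ is not a dip, $\varphi(y+1)<\varphi(y)$. Thus $z(y+1)=y+1$, and $y+1$ has type 3.

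If $y$ has type 2, the dip $z(y)$ also lies in the window of $y+1$. So $z(y+1)$ is either $z(y)$, giving type 2, or $y+1$, giving type 3. □

Consequently, the domain of $e$ splits into at most $6A+3$ intervals, called *pieces*, on each of which $z(y)$ equals $y-n$, a constant, or $y$. If $n=0$, a single piece suffices.

Call a point $y$ in the domain of $e_t$ *ordinary* if $y\notin Z_t$ and $y-1,y,y+1$ lie in one piece. At most $12A+8$ points of this domain are not ordinary.

**Lemma 5.** *If $y$ is an ordinary kink of $f_t$, then for some $x\in\{0,n_t\}$ the point $z(y)=y-x$ is a kink of $f_{t-1}$, and*
$$f_t(u)=f_{t-1}(u-x)+\gamma_tx+h_t(u)\qquad(u=y-1,\,y,\,y+1).\tag{3}$$
*Moreover, $f_t$ has $O(TA)$ kinks.*

**Proof.** Since $y\notin Z_t$, it is a kink of $e_t$. On a piece where $z$ is constant, $e_t$ is affine. Hence on the piece containing $y$ we have $z(u)=u-x$ with $x\in\{0,n_t\}$. This proves the first assertion.

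Also $z(y-1)<z(y)<z(y+1)$, so by monotonicity no other point is mapped to $z(y)$. Each stage therefore increases the number of kinks by at most $12A+8$. □

In example $\mathbf E$, ordering $y=0,\ldots,6$ batches in period 1 costs $f_1(y)=0,6,12,18,19,20,21$, including inventory. Period 2 has $n=2$ and $\gamma=4$, and the dips of $\varphi$ are $0$ and $6$. For $y=0,\ldots,8$ we get $z(y)=0,0,0,1,4,5,6,6,6$. The pieces are $\{0,1,2\}$, $\{3\}$, $\{4,5\}$ and $\{6,7,8\}$, and the kinks of $f_2$ are $0,2,6,8$.

## 4. Algorithm

For each stage of a chain, we store:

- the endpoints of the domain of $f_t$;
- the sorted list of pieces, with the formula for $z$ on each;
- the sorted list of kinks $y$ of $f_t$, with the values $f_t(y-1)$, $f_t(y)$ and $f_t(y+1)$.

**Lemma 6.** (i) *Once stages $1,\ldots,t$ are stored, $f_t$ can be evaluated at $k$ sorted points, with minimizing orders, in $O(T(k+A))$ time.*

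(ii) *Once stages $1,\ldots,t-1$ are stored, stage $t$ can be constructed in $O(TA\log N)$ time.*

**Proof.** (i) Points outside the domain have value $+\infty$. Merge the other points with the pieces of stage $t$. For each point $y$, record the cost $h_t(y)+\gamma_t(y-z(y))$ and replace $y$ by $z(y)$. The new list lies in the domain of $f_{t-1}$ and is sorted by Lemma 2. Repeat down to $f_0$, spending $O(k+A)$ time per stage.

(ii) The domain endpoints are updated in constant time. To find the pieces, we may assume $n\ge1$. Every dip of $\varphi$ is a kink of $f_{t-1}$, so a scan of the stored kinks finds all dips in $O(TA)$ time. We then form the segments. For each segment whose windows contain a dip, we find its *best dip*, the leftmost one with the least value of $\varphi$. The usual queue for sliding-window minima does this in $O(A)$ time in total.

Now $z(y)$ is the smallest minimizer of $\varphi$ among $y-n$, $y$ and the best dip, if there is one. The point $y$ has type 2 exactly when $z(y)$ is the best dip. By (i), we can therefore determine the type of one chosen point in every segment in $O(TA)$ total time. By Lemma 4, binary search locates the at most two changes of type in a segment. Running these searches for all segments simultaneously takes $O(\log N)$ rounds and yields the pieces.

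It remains to list the kinks. By Lemma 5, every ordinary kink has the form $u$ or $u+n_t$ for a kink $u$ of $f_{t-1}$. Merge these candidates with the pieces, keep the ordinary candidates that $z$ maps to their own $u$, and test them using (3). This takes $O(TA)$ time. The $O(A)$ points that are not ordinary are tested by evaluating $f_t$ at them and at their neighbours. This takes $O(TA)$ time by the procedure in (i), which uses only the domains and pieces. □

We use the following chains.

*Forward chains.* For $0\le i<T$, let $F_{i,i}=f_0$. Obtain $F_{i,t}$ from $F_{i,t-1}$ by a stage with limit $N_t$, price $c_t$ and $h(y)=H_t(D_i-D_t+yC)$. Then $F_{i,t}(y)$ is the least cost of periods $i+1,\ldots,t$ when $I_i=0$ and the orders consist of exactly $y$ whole batches.

*Backward chains.* For $1\le j\le T$, let $B_{j,j}=f_0$. For $t=j-1,\ldots,1$, obtain $B_{j,t}$ from $B_{j,t+1}$ by a stage with limit $N_{t+1}$, price $c_{t+1}$ and $h(y)=H_t(D_j-D_t-yC)$. Then $B_{j,t}(y)$ is the least cost of periods $t+1,\ldots,j$, plus $H_t(I_t)$, when $I_j=0$ and the orders in these periods consist of exactly $y$ whole batches.

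*Linking stages.* For $i<s$ and $\varepsilon\in\{0,1\}$ with $\varepsilon\le N_s$, obtain $F^{\varepsilon}_{i,s}$ from $F_{i,s-1}$ by a stage with limit $N_s-\varepsilon$, price $c_s$ and $h=0$.

For $i<s\le j$, let $W(i,s,j)$ be the least cost of periods $i+1,\ldots,j$ when $I_i=I_j=0$ and none of these periods other than $s$ is fractional.

**Lemma 7.** *Once the above stages are stored, each $W(i,s,j)$ can be computed in $O(T^2A)$ time.*

**Proof.** Write $D_j-D_i=\kappa C+\rho$, with $\kappa$ an integer and $0\le\rho<C$. Put $\varepsilon=1$ if $\rho>0$, and $\varepsilon=0$ otherwise. Period $s$ must order $xC+\rho$ for an integer $x$ with $0\le x\le N_s-\varepsilon$. Thus $W(i,s,j)=+\infty$ if $\varepsilon>N_s$. Otherwise,
$$W(i,s,j)=P_s(\rho)+\min_{y\in\mathbb Z}\big\{F^{\varepsilon}_{i,s}(y)+B_{j,s}(\kappa-y)\big\}.\tag{4}$$
If the minimum is finite, its smallest minimizer $y$ is a dip of the sum, and hence a kink. So $y$ is a kink of $F^\varepsilon_{i,s}$, or $\kappa-y$ is a kink of $B_{j,s}$. By Lemma 5 this leaves $O(TA)$ candidates, which are sorted by merging two stored lists. Lemma 6(i) evaluates both terms at all candidates in $O(T^2A)$ time. □

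Let $G(0)=0$, and for $j=1,\ldots,T$ let
$$G(j)=\min_{0\le i<s\le j}\{G(i)+W(i,s,j)\}.\tag{5}$$

**Theorem 1.** (i) *Problem $\mathbf P$ can be solved in $O(T^7+T^5\log N)$ time, and problem $\mathbf P^+$ in $O(T^6+T^4\log N)$ time.*

(ii) *Both can also be solved in $O(T^2N\alpha(TN))$ time. If the $P_t$ are given as piecewise linear concave functions with $m$ segments on average, both can be solved in $O(mT^2N)$ time.*

**Proof.** (i) A finite value of $G(T)$ is the cost of a feasible plan, and the optimal plan of Lemma 1 is among those represented by (5). Hence $G(T)$ is the optimum.

There are $O(T^2)$ stages, whose construction takes $O(T^3A\log N)$ time by Lemma 6. There are $O(T^3)$ triples in (5), which take $O(T^5A)$ time by Lemma 7. An optimal plan is recovered from the minimizers in (4) and (5) using Lemma 6(i). Substituting the two values of $A$ gives the bounds.

(ii) This part is the standard dynamic program over cumulative orders; compare [7,10,11]. By Lemma 1, some optimal plan has all its cumulative orders in
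$$\Lambda=\{D_j+kC:0\le j\le T,\ k\in\mathbb Z\}\cap[0,D_T].$$
This set has $O(TN)$ elements. It can be listed in order after sorting the residues of the $D_j$ modulo $C$.

A period with $N_t\ge1$ is processed in two ordering steps, after which the inventory cost is added. The first step orders up to $N_t-1$ whole batches. It is a sliding-window minimum in each residue class and takes $O(|\Lambda|)$ time. The second step replaces the current costs $V$ by
$$V'(Y')=\min\{V(Y)+P_t(Y'-Y):Y\in\Lambda,\ 0\le Y'-Y\le C\}\qquad(Y'\in\Lambda).$$
For concave $P_t$ and sorted $\Lambda$, all these minima can be found in $O(|\Lambda|\alpha(|\Lambda|))$ time by [10, Proposition 3.7], which builds on [5]. If $P_t$ is the minimum of $m_t$ affine functions on $(0,C]$, then $m_t$ sliding-window minima and the option $Y=Y'$ suffice. Summing over the periods gives both bounds. □

For $N_1=\cdots=N_T=1$, part (ii) gives the bounds $O(mT^3)$ of [9] and $O(T^3\alpha(T))$ of [10]. Part (i) remains polynomial when the $N_t$ are exponentially large. It improves considerably when no partial batch is needed.

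**Theorem 2.** *If all demands are multiples of $C$, then $\mathbf P$ can be solved in $O(T^4\log N)$ time and $\mathbf P^+$ in $O(T^3\log N)$ time. In particular, these bounds hold for linear ordering costs with integer demands and arbitrary integer capacities of total $N$.*

**Proof.** The orders between two regeneration periods sum to a multiple of $C$, so the plan of Lemma 1 has no fractional period. The optimum is therefore $F_{0,T}(D_T/C)$. One chain suffices, and it takes $O(T^2A\log N)$ time. For linear ordering costs, take $C=1$. □

## 5. Lower bounds

The next result shows that the exponents in Theorem 2 are best possible for deterministic algorithms in our computational model. In particular, such algorithms cannot solve $\mathbf P$ in nearly cubic time.

**Theorem 3.** *A deterministic algorithm that accesses the $H_t$ only by evaluation, and always returns an optimal plan, needs $\Omega(T^4)$ evaluations for $\mathbf P$ and $\Omega(T^3)$ for $\mathbf P^+$ in the worst case. This holds with $C=1$, linear ordering costs, integer demands and $N=O(T^3)$.*

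**Proof.** Fix an integer $n\ge2$. For a positive integer $k$, let $r_k$ be the $k$-periodic function equal to $u(k-u)$ on $[0,k]$. It is even and nonnegative, and it vanishes exactly at the multiples of $k$. We use costs of either sign, as the model permits, and ignore additive constants. There are three components.

- A *$k$-block* consists of $n$ periods with capacity $k$, no demand and no inventory cost. Their unit prices are $(2l-1-n)k$ for $l=1,\ldots,n$. The least cost of obtaining $w\in[0,nk]$ from the block interpolates $w^2-nkw$ linearly between the multiples of $k$. It equals $\beta_k(w)=r_k(w)-r_{nk}(w)$.
- A period without capacity or demand can charge any concave function of the cumulative order, through its inventory cost.
- A *sweep* consists of $n$ periods without capacity, each with demand $n^2$ and inventory cost $n^2|I|$. If it is entered with inventory $y$, it costs $n^2\sum_{l=1}^n|y-ln^2|$. On $[0,n^3]$, adding $-y^2$ and a suitable affine function turns this cost into $r_{n^2}(y)$.

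For $\mathbf P$, use five blocks with $k=n^2,n,1,n,n^2$, in this order. Let $w_1,\ldots,w_5$ be the amounts they supply, and put $y_l=w_1+\cdots+w_l$. Place a sweep after block 2 and another after block 3. Directly after the first sweep, insert a period with capacity $n^3$ and unit price $-M^3$, where $M$ is sufficiently large in terms of $n$.

By Lemma 1 there is an integral optimal plan. All other costs will be $O(M^2)$ for fixed $n$, so such a plan uses the inserted period in full. The sweeps are then entered with inventories $y_2$ and $y_3$, and $y_5=n^3$. Since $r_{n^3}$ is concave on $[0,n^3]$, scaling the components and adding concave charges makes the remaining cost
$$
\begin{aligned}
&M^2\big[\beta_{n^2}(w_1)+r_{n^3}(y_1)\big]+M^2\big[\beta_{n^2}(w_5)+r_{n^3}(y_4)\big]\\
&\qquad+M\big[\beta_n(w_2)+r_{n^2}(y_2)\big]+\big[\beta_1(w_3)+\beta_n(w_4)+r_{n^2}(y_3)\big].
\end{aligned}
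$$
The first two brackets equal $r_{n^2}(y_1)$ and $r_{n^2}(y_4)$. When both vanish, the third equals $r_n(y_2)$. When this also vanishes, the fourth equals $r_1(w_3)$, which is zero for an integral plan. For large $M$ the optimum is therefore zero. It is attained with every integer $y_3\in[0,n^3]$, by taking
$$y_1=n^2\lfloor y_3/n^2\rfloor,\qquad y_2=n\lfloor y_3/n\rfloor,\qquad y_4=n^2\lceil y_3/n^2\rceil.$$

Charge the term $-y_3^2$ belonging to the second sweep through $n$ periods placed just before that sweep, each with $H_t(I)=-I^2/n$. The instance has $T=\Theta(n)$ and $N=O(n^3)$.

Choose one of these $n$ periods and an integer $v\in[1,n^3]$. Replacing its $H_t$ on $[v-\frac12,v+\frac12]$ by the chord preserves concavity and makes the optimum negative. If the algorithm never evaluates this $H_t$ in the interior of the interval, it returns the same plan on both instances. That plan can be optimal for both only if its $I_t$ lies in this interior, which happens for at most one $v$ per period. Hence at least $n(n^3-1)$ evaluations are needed.

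For $\mathbf P^+$, use three blocks with $k=n,1,n$, followed by a single demand $n^2$. Since $r_{n^2}$ is concave on $[0,n^2]$, no sweep is needed to produce the cost
$$M\big[\beta_n(w_1)+r_{n^2}(y_1)\big]+\big[\beta_1(w_2)+\beta_n(w_3)+r_{n^2}(y_2)\big].$$
The first bracket equals $r_n(y_1)$. When it vanishes, the second equals $r_1(w_2)$. So every integer $y_2\in[0,n^2]$ occurs in an optimal plan. Spread the term $-y_2^2$ of $r_{n^2}(y_2)$ over $n$ periods. The same argument then gives $n(n^2-1)$ evaluations. □

ELS-CC is polynomial, and by Theorem 2 so is the problem with linear ordering costs and arbitrary integer capacities. Theorem 1 allows both kinds of period in one instance, provided that all capacities are multiples of $C$. With backlogging, this proviso cannot be dropped unless P = NP.

**Theorem 4.** *Problem $\mathbf P$ becomes NP-hard if periods with linear ordering costs may have integer capacities that are not multiples of $C$. This holds even if all other periods have $N_t\le1$ and fixed-plus-linear costs, and all $H_t$ are nonnegative and piecewise linear.*

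**Proof.** Take a Subset Sum instance with positive integers $a_1,\ldots,a_n$, sum $S$ and target $b\le S$. Let $C=4S$, and let $M$ be a sufficiently large polynomial in $n$ and $S$. For $l=1,\ldots,n$, create the following group of three periods.

| Period | Demand | Supply | Inventory cost |
|---|---|---|---|
| first | $0$ | one batch, costing $M^2(C-w)$ for $w>0$ | $2\min\{\lvert I\rvert,2S\}$ |
| second | $2S$ | capacity $a_l$, unit price $1-(n-l+1)M$ | $2\max\{-I,0\}$ |
| third | $2S$ | one batch, costing $a_l+M^2(C-w)$ for $w>0$ | $M\lvert I\rvert$ |

A final period has demand $b$ and no supply. Negative unit prices can be removed by adding one constant to all unit prices, since the total order is fixed.

The vertex argument of Lemma 1 gives an integral optimal plan. Because of the terms in $M^2$, this plan has no partial batch. Let $x_l$ be its order in the second period of group $l$, and put $Y_l=x_1+\cdots+x_l\in[0,S]$. The inventory after group $l$ is $Y_l+k_lC$ for an integer $k_l$. The terms proportional to $M$ sum to
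$$M\sum_{l=1}^n\big(|Y_l+k_lC|-Y_l\big).$$
A summand is zero if $k_l=0$ and at least $2S$ otherwise. Feasible plans with no partial batch and all $k_l=0$ exist. Hence the optimal plan orders exactly one batch per group, and $Y_n=b$.

If the batch of group $l$ is ordered in its first period, the remaining cost of the group is $4S+x_l$. If it is ordered in the third, that cost is
$$2Y_{l-1}+(4S-2Y_l)+x_l+a_l=4S+a_l-x_l.$$
So the optimum equals $4Sn$ exactly when there are $x_l\in\{0,a_l\}$ with sum $b$. □

## 6. Conclusion

Lot sizing with concave holding and backlogging costs stays polynomial when a constant capacity is replaced by arbitrary numbers of equal-capacity batches, each with a concave cost. For linear ordering costs and integer data, we have determined the deterministic evaluation complexity up to a factor $\log N$. With partial batches, a gap remains between the lower bound $\Omega(T^4)$ and Theorem 1. We also leave open whether the mixed model of Theorem 4 is polynomial without backlogging.
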